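\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A Short Proof of the Optimal Rate of Two-Stage
Group Testing for Two Defectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In noiseless group testing one identifies $s$ defectives among $t$ items by
asking whether chosen pools contain a defective. Vorobyev proved that for
$s=2$ two stages and $(2+o(1))\log_2t$ tests suffice in the worst case, which
matches the information-theoretic bound. We give a short self-contained proof.
The algorithm is unchanged, but its analysis is reduced to one weighted count
and one first-moment estimate. For fixed $s\ge3$ and $t\to\infty$, the same two
steps give a closed-form lower bound on the two-stage rate that implies
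Vorobyev's general bound. They also give his theorem on finding
$\lfloor s/2\rfloor+1$ out of $s$ defectives with the rate $1/s$.
\end{abstract}

\section{Introduction}

Group testing goes back to Dorfman~\cite{dorfman}. Among $t$ items there are
$s$ unknown defective ones. A test is applied to a set of items and reports,
without error, whether that set contains a defective. A \emph{$p$-stage}
algorithm performs its tests in $p$ parallel batches, and may choose each batch
after seeing the answers to the earlier ones.

Let $N_p(t,s)$ be the smallest number of tests with which a $p$-stage algorithm
is guaranteed to identify the defectives. For fixed $s$ the corresponding
\emph{rate} is
\[
R_p(s)=\liminf_{t\to\infty}\frac{\log_2t}{N_p(t,s)}.
\]
A sequence of at most $n$ yes/no questions distinguishes at most $2^n$
possibilities. Hence $N_p(t,s)\ge\log_2\binom ts$, and
\begin{equation}\label{eq:info}
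R_p(s)\le 1/s.
\end{equation}

\subsection{Previous results}

General background can be found in~\cite{duhwang}. For two defectives a single
stage cannot attain~\eqref{eq:info}, since
$R_1(2)\le0.4998$~\cite{coppersmith}. With two stages the rate $0.4098$ was
reached in~\cite{damaschke}, and with four stages the rate $1/2$ was reached
in~\cite{hypergraph}. For general $s$, selectors~\cite{debonis} and disjunctive
list-decoding codes~\cite{bounds} give $R_2(s)=\Omega(1/s)$.

Vorobyev~\cite{V19} proved that $R_2(2)=1/2$. His first stage is a random
constant-weight code. He excludes large stars and large matchings from the
graph of candidate pairs, combines the two conditions by a graph lemma, and
checks the probability estimates by maximizing an entropy expression. His
bound for $s>2$ uses Ramsey's theorem to find sunflowers, a large-deviation
formula from an earlier paper, and a case analysis over three weight
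parameters. The resulting max-min expression is evaluated numerically. We know
of no other proof of these results. The later treatment of $s=2$ in~\cite{V20}
uses three stages, and again relies on stars, matchings and the entropy
maximization.

We keep the algorithm and the random ensemble of~\cite{V19} and replace the
analysis by two steps.
\begin{enumerate}
\item We forbid a single configuration: a long sequence of candidates, each of
which contains a new item. A sequence that cannot be extended already contains
every suspect, so no graph lemma, sunflower or Ramsey argument is needed.
\item We bound the probability of an outcome by a weighted count. For $s=2$ it
amounts to the identity $2c+c^2=1$ for $c=\sqrt2-1$. The bound does not depend
on the outcome, so nothing is left to maximize.
\end{enumerate}
Both devices have precedents. The sequences in the first step are the
increasing chains that Guruswami, H{\aa}stad and Kopparty~\cite{GHK} used for
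random linear codes. The second step is the standard bound on a coefficient of
a generating function. When all the columns involved are new, it is equivalent
to the comparison with independent entries
in~\cite[proof of Lemma~7]{V20}. The bound $2^k$ in
Proposition~\ref{pr:count} below also appears in~\cite[proof of Lemma~1]{V20}.
Our contribution is the short proof obtained by combining these devices. Like
the original, it is non-constructive.

\subsection{Outline}

Section~\ref{sec:pre} fixes the notation and recalls the algorithm.
Section~\ref{sec:two} contains the whole proof of $R_2(2)=1/2$.
Section~\ref{sec:s} extends the argument to any fixed $s$ and shows that the
resulting bound implies~\cite[Theorem~4]{V19}. Section~\ref{sec:m} deduces the
theorem on finding more than half of the defectives, and
Section~\ref{sec:concl} closes with an open problem.

\section{Preliminaries}\label{sec:pre}

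Write $[n]=\{1,\dots,n\}$. We regard a \emph{code} $X$ of length $N$ and size
$t$ as a list of sets $x(1),\dots,x(t)\subseteq[N]$, called \emph{columns}.
Item $v$ takes part in the tests numbered by $x(v)$. If $S\subseteq[t]$ is the
defective set, then the set of positive tests, or \emph{outcome}, is
\[
r(X,S)=\bigcup_{v\in S}x(v).
\]

Following~\cite{hypergraph,V19}, for $y\subseteq[N]$ we consider the hypergraph
$H(X,s,y)$ on $[t]$ whose edges are the candidates, that is, the sets $S$ with
$|S|\le s$ and $r(X,S)=y$. Allowing $|S|<s$ costs nothing. It makes the
algorithms in Theorems~\ref{th:two} and~\ref{th:s} valid for at most $s$
defectives as well.

The algorithm of~\cite{V19} is the following.
\begin{enumerate}
\item Perform the $N$ tests of $X$ and observe the outcome $y$.
\item Test individually every item that lies in an edge of $H(X,s,y)$.
\end{enumerate}
The defective set is an edge, so the algorithm is always correct. The task is
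to choose $X$ so that the second stage is short for every $y$.

\section{Algorithm for 2 defectives}\label{sec:two}

\begin{theorem}[{\cite[Theorem~1]{V19}}]\label{th:two}
$R_2(2)=1/2$.
\end{theorem}

As in~\cite{V19}, every fixed rate below $1/2$ is achieved with a bounded
number of tests at the second stage.

\begin{proof}[Proof of Theorem~\ref{th:two}]
Put $c=\sqrt2-1$ and $\theta=(N+1)2^{-N/2}$. The $N+1$ numbers $\binom Nkc^k$
add up to $2^{N/2}$, so we can fix $k$ with
\begin{equation}\label{eq:k}
\binom Nk c^k\ge\frac1\theta .
\end{equation}
Let the $t$ columns of $X$ be independent uniformly random $k$-subsets of
$[N]$. We need two facts.

\begin{proposition}\label{pr:count}
Let $A,B$ be independent uniformly random $k$-subsets of $[N]$. For all
$a,y\subseteq[N]$ with $|a|\le k$,
\[
\Pr(a\cup B=y)\le\theta,\qquad \Pr(A\cup B=y)\le\theta^2 .
\]
\end{proposition}

\begin{proposition}\label{pr:chain}
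Let $L$ be a positive integer with $2Lt\theta<2^{-N/L}$. Then, with positive
probability, for every $y$ the edges of $H(X,2,y)$ cover fewer than $2L$ items.
\end{proposition}

Given $0<R<1/2$, fix $L$ with $R+1/L<1/2$ and take
$N=\lceil R^{-1}\log_2t\rceil$. Then $t\le2^{RN}$, so the hypothesis of
Proposition~\ref{pr:chain} holds for large $t$. Thus $N_2(t,2)\le N+2L$, and
$R_2(2)\ge R$. Together with~\eqref{eq:info} this gives the theorem. It remains
to prove the propositions.

\begin{proof}[Proof of Proposition~\ref{pr:count}]
A set $B$ with $a\cup B=y$ is determined by $B\cap a$, so there are at most
$2^k\le c^{-k}$ such sets.

Next, give each pair $(A,B)$ of subsets of $[N]$, of any sizes, the weight
$c^{|A|+|B|}$. If $A\cup B=y$, then each point of $y$ lies in $A$ only, in $B$
only, or in both. The pairs with union $y$ therefore have total weight
\[
(c+c+c^2)^{|y|}=1 .
\]
A pair of $k$-sets has weight $c^{2k}$, so at most $c^{-2k}$ such pairs have
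union $y$. Divide the two counts by $\binom Nk$ and $\binom Nk^2$ respectively,
and use~\eqref{eq:k}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:chain}]
Call a sequence of subsets of $[t]$, each of size at most $2$, a \emph{chain}
if every member contains an item that lies in no earlier member. Fix $y$, and
let $Z_i$ be the expected number of chains of length $i$ that consist of edges
of $H(X,2,y)$. In particular $Z_0=1$.

Fix a chain of length $i<L$ and let $U$ be its union, so that $|U|\le2L-2$.
Condition on the columns indexed by $U$. They determine whether the chain
consists of edges, and the other columns remain independent and uniform. By
Proposition~\ref{pr:count}, a set of size at most $2$ with $j\in\{1,2\}$ items
outside $U$ is an edge with conditional probability at most $\theta^j$. There
are at most $(|U|+1)t$ such sets with $j=1$, and at most $t^2$ with $j=2$.
Since $t\theta\le1$, summing over the chains of length $i$ gives
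\[
Z_{i+1}\le\bigl((2L-1)t\theta+(t\theta)^2\bigr)Z_i\le 2Lt\theta\,Z_i .
\]
Hence $Z_L\le(2Lt\theta)^L<2^{-N}$. There are $2^N$ outcomes, so with positive
probability no $H(X,2,y)$ contains a chain of $L$ edges.

For such an $X$ and any $y$, take a longest chain of edges. Its union has fewer
than $2L$ items. It contains every edge, because otherwise the chain could be
extended.
\end{proof}
This completes the proof of Theorem~\ref{th:two}.
\end{proof}

\section{Algorithm for $s$ defectives}\label{sec:s}

The same two steps work for every $s$. We state them with an additional
parameter $d$, which equals $1$ in this section and $\lceil s/2\rceil$ in the
next.

\begin{lemma}\label{lem:main}
Fix integers $1\le d\le s$ and a real $c>0$. Suppose that for each
$j\in\{d,\dots,s\}$ there is a $\lambda>0$ with
\begin{equation}\label{eq:cond}
(1+\lambda)^j\le2,\qquad c\,(1+\lambda)^{s-j}\le\lambda .
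\end{equation}
Let $0<R<\log_2(1+c)$. Then there is a constant $L$ such that, for all large
$t$, some code $X$ of size $t$ and length $N=\lceil R^{-1}\log_2t\rceil$ has
the following property. For each $y$ there is a set $U_y$ of fewer than $sL$
items such that every edge of $H(X,s,y)$ has fewer than $d$ items outside
$U_y$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Put $\theta=(N+1)(1+c)^{-N}$. By the binomial theorem some $k$
satisfies~\eqref{eq:k} with these $c$ and $\theta$. Again let the columns be
independent uniformly random $k$-subsets of $[N]$.

\emph{The weighted count.} Let $d\le j\le s$, and let $a,y\subseteq[N]$ with
$|a|\le(s-j)k$. We claim that $j$ independent random columns satisfy
\begin{equation}\label{eq:prob}
\Pr(a\cup A_1\cup\dots\cup A_j=y)\le\theta^j .
\end{equation}
We may assume $a\subseteq y$. Take $\lambda$ from~\eqref{eq:cond}, and give a
tuple of subsets of any sizes the weight $\lambda^{|A_1|+\dots+|A_j|}$. In a
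tuple with $a\cup A_1\cup\dots\cup A_j=y$, a point of $a$ may lie in any of the
sets, a point of $y\setminus a$ lies in at least one, and the other points lie
in none. The total weight of these tuples is therefore
\begin{multline*}
(1+\lambda)^{j|a|}\bigl((1+\lambda)^j-1\bigr)^{|y\setminus a|}\\
\le(1+\lambda)^{j(s-j)k}\le(\lambda/c)^{jk}.
\end{multline*}
A tuple of $k$-sets has weight $\lambda^{jk}$, so at most $c^{-jk}$ of them
qualify. Now~\eqref{eq:k} gives~\eqref{eq:prob}.

\emph{The chains.} Fix $L$ with $R+1/L<\log_2(1+c)$. Since $t\le2^{RN}$, for
large $t$ we have
\begin{equation}\label{eq:small}
2^{sL}t\theta<2^{-N/L}.
\end{equation}
A chain now consists of sets of size at most $s$, each having at least $d$
items that lie in no earlier member. Fix $y$, and let $Z_i$ be the expected
number of chains of $i$ edges of $H(X,s,y)$.

Fix a chain of length $i<L$ with union $U$, and condition on the columns
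indexed by $U$. A next member $S$ is specified by $S\cap U$ (at most
$2^{s(L-1)}$ ways), by $j=|S\setminus U|$ (at most $s$ ways), and by its $j$
new items (at most $t^j$ ways). By~\eqref{eq:prob} with $a=r(X,S\cap U)$, it is
an edge with conditional probability at most $\theta^j$. As
$(t\theta)^j\le t\theta$, we obtain $Z_{i+1}\le2^{sL}t\theta\,Z_i$.

Thus $Z_L<2^{-N}$ by~\eqref{eq:small}, and for some $X$ no $H(X,s,y)$ contains
a chain of $L$ edges. Let $U_y$ be the union of a longest chain of edges. Then
$|U_y|<sL$, and an edge with $d$ or more items outside $U_y$ would extend that
chain.
\end{proof}

Condition~\eqref{eq:cond} is checked separately for large and for small $j$.

\begin{proposition}\label{pr:large}
If $s/2\le j\le s$ and $0<c\le2^{1/s}-1$, then $\lambda=2^{1/j}-1$
satisfies~\eqref{eq:cond}.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{pr:large}]
The first inequality in~\eqref{eq:cond} is an equality. Put $u=s/j\in[1,2]$.
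By convexity $2^{u-1}\le u$, and Bernoulli's inequality gives
\[
\lambda\ge(1+c)^u-1\ge uc\ge2^{u-1}c=c\,(1+\lambda)^{s-j}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:s}
For every fixed $s\ge3$,
\[
R_2(s)\ge\log_2(1+c_s),\quad\text{where}\quad
c_s=\frac{(s-2)^{s-2}}{(s-1)^{s-1}} .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:s}]
With $d=1$, Lemma~\ref{lem:main} says that the second stage has fewer than $sL$
tests. So it suffices to verify~\eqref{eq:cond} for $c=c_s$ and $1\le j\le s$.

For $j\le(s-1)/2$ take $\lambda=1/(s-2)$. Then
\[
(1+\lambda)^{-j}=\Bigl(1-\frac1{s-1}\Bigr)^j\ge1-\frac j{s-1}\ge\frac12,
\]
and $c_s(1+\lambda)^{s-j}\le c_s(1+\lambda)^{s-1}=\lambda$.

For $j\ge s/2$ we apply Proposition~\ref{pr:large}, which requires
$(1+c_s)^s\le2$. For $s=3$ this reads $(5/4)^3\le2$. For $s\ge4$ it follows
from
\[
sc_s=\frac s{s-1}\Bigl(1+\frac1{s-2}\Bigr)^{-(s-2)}
\le\frac43\cdot\frac12<\ln2 .\qedhere
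\]
\end{proof}

Theorem~\ref{th:s} implies the bound of~\cite[Theorem~4]{V19}. That bound has
the form
\[
\sup_{0<w<1}\ \min_{0\le\kappa<s}\
\min\{\underline R_1(s,\kappa,w),\underline R_2(s,\kappa,w)\},
\]
with the functions defined in~\cite[Lemma~3]{V19}. It is enough to look at the
single term $\underline R_2(s,s-1,w)$. The infimum defining it is taken over
the one point $q=w$. There the exponent $A(1,w,w)$ vanishes, because one column
has relative weight $w$ with probability $1$. Writing $h$ for the binary
entropy, we get
\begin{align*}
\underline R_2(s,s-1,w)&=h(w)-(s-1)\,w\,h\Bigl(\frac1{s-1}\Bigr)\\
&=w\log_2\frac{c_s}w+(1-w)\log_2\frac1{1-w}.
\end{align*}
By concavity of the logarithm this is at most $\log_2(1+c_s)$ for every $w$.

Table~\ref{tab} shows that the closed form reproduces the values computed
in~\cite{V19}. It is the list-decoding bound of~\cite{bounds} for $s-1$
defectives, a shift already observed in~\cite{V19}.

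\begin{table}[htbp]
\renewcommand{\arraystretch}{1.3}
\caption{Lower bounds on the rate $R_2(s)$}\label{tab}
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
$s$ & 3 & 4 & 5 & 6\\ \hline
$c_s$ & $1/4$ & $4/27$ & $27/256$ & $256/3125$\\ \hline
$\log_2(1+c_s)$ & 0.3219 & 0.1993 & 0.1447 & 0.1136\\ \hline
\cite[Table~I]{V19} & 0.3219 & 0.199 & 0.145 & 0.114\\ \hline
\end{tabular}
\end{table}

\section{Finding $m$ out of $s$ defectives}\label{sec:m}

Suppose that there are exactly $s$ defectives and that it is enough to name
any $m$ of them. Let $R_2(s,m)$ be the two-stage rate of this problem, defined
in the same way as $R_2(s)$.

\begin{theorem}[{\cite[Theorem~5]{V19}}]\label{th:m}
For every fixed $s\ge1$,
\[
R_2(s,\lfloor s/2\rfloor+1)\ge1/s .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:m}]
By Proposition~\ref{pr:large}, Lemma~\ref{lem:main} applies with
$d=\lceil s/2\rceil$ and $c=2^{1/s}-1$, hence with any $0<R<1/s$. At the second
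stage, test the items of $U_y$ individually. At most $d-1$ defectives lie
outside $U_y$, so at least $s-d+1=\lfloor s/2\rfloor+1$ are found.
\end{proof}

\section{Conclusion}\label{sec:concl}

The three theorems of~\cite{V19} follow from a weighted count of unions and a
first-moment bound on chains of candidates. The argument does not decide
whether $R_2(s)=1/s$ for $s\ge3$. It falls short of that rate at $j=1$
in~\eqref{eq:cond}, that is, for candidates that add a single new item.

\end{document}
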